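# Random deep perceptron networks are as hard as random functions: an exact law for shallow approximation on finite domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Probabilistic lower bounds for shallow networks on a domain of $m$ points concern uniformly random functions, which have no compact deep representation either. It is shown that bounds of the same order hold for almost every perceptron network with Gaussian weights, width polylogarithmic in $m$, and depth slightly above $\log_2\ln\ln m$. This is true on every domain whose points are not clustered and for every dictionary of quasi-polynomial size. For every depth $L$, the mean squared error of the best shallow perceptron approximation with output weights of $l_1$-norm at most $B$ is determined. It equals $1-\kappa_{L-1}(1-1/\ln B)+o(1)$, where $\kappa_\ell$ is the $\ell$th iterate of $\frac2\pi\arcsin$. The formula holds up to $B=m^{1/2-\varepsilon}$, it does not depend on the domain, and no other dictionary of comparable size does better. For Gaussian inputs, the lower bound also holds for networks with $B$ units, arbitrary activation functions and unrestricted weights.

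**Keywords** Shallow and deep networks · Random networks · Variational norms · Finite domains · Pseudo-randomness · Perceptron networks

## 1 Introduction

Bengio and LeCun [4] conjectured that an advantage of depth is the rule: among the functions which have a compact deep representation, most should have no compact shallow one. Two kinds of lower bounds for shallow networks are available, and neither settles this conjecture.

Bounds of the first kind concern specially designed functions on specially chosen domains. Examples are the inner product modulo 2 [11] and various oscillating functions [7, 10, 19]. Recent results include depth hierarchies [17], separations under product distributions [21], and conditional exponential bounds for exact representation with unrestricted weights [20]. They do not describe a typical deep network.

Bounds of the second kind are probabilistic [13, 14]. Kůrková [13] proved that on any domain of $m$ points, and for any normalized dictionary $G$, almost every function of unit norm needs output weights of $l_1$-norm at least of order $\sqrt{m/\ln\operatorname{card}G}$. This is very general, but a uniformly random function is also too complex for deep networks. She therefore proposed to study non-uniform distributions. She also gave functions built from pseudo-noise sequences, for which she proved the bound $m^{1/4}/\log m$ for perceptrons on square domains.

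Networks with random weights have been studied from other points of view. Poole et al. [16] analyzed correlations and lengths of curves at infinite width. Das et al. [9] proved lower bounds for learning by statistical queries. Jonasson, Steif and Zetterqvist [12] proved that random signum networks of growing depth are noise sensitive. Daniely, Srebro and Vardi [8] showed that random networks of fixed depth with Lipschitz activations can be approximated to any fixed accuracy by polynomials of bounded degree. These results leave open whether one of the many units of a large dictionary, selected after the weights are known, approximates a random deep network well.

In this paper, we prove a quantitative form of the conjecture for perceptron networks with Gaussian weights. Consider any $m$ unit vectors in dimension polylogarithmic in $m$, with the angles between their lines bounded away from zero. Let $f$ be computed by a random network with $L$ layers, whose width is a large enough power of $\ln m$. Let $B=m^\gamma$ with $0<\gamma<1/2$. Then the best shallow perceptron network with output weights of $l_1$-norm at most $B$ has mean squared error $\mathcal E_L(B)+o(1)$, where

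$$\mathcal E_L(B):=1-\kappa_{L-1}\Big(1-\frac1{\ln B}\Big)\tag{1}$$

and $\kappa_\ell$ is the $\ell$th iterate of $\kappa(t):=\frac2\pi\arcsin t$. The lower bound holds for every dictionary of quasi-polynomial size, provided that the width is a large enough power of $\ln m$.

Up to a factor between $8/\pi^2$ and $1$, the error (1) equals $(\ln B)^{-2^{1-L}}$. Thus each additional layer roughly squares the logarithm of the cost of a shallow approximation. At depth $\log_2\ln\ln m$, the error passes from $0$ to the trivial value $1$ within a bounded number of layers. Beyond this depth, almost every network satisfies the bound of [13] for uniformly random functions, up to an absolute constant.

The main tool is a Khintchine-type inequality for a high-frequency part of the network. Test functions without low-degree components are familiar from communication complexity [18], and our moment calculation follows the usual one for limited independence [3]. The new step is the choice of the variable in which degree is measured. It is a direction in the first hidden layer which is almost private to each input.

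Section 2 fixes the notation. Section 3 describes how correlations propagate through the layers. Section 4 proves the lower bounds, and Sect. 5 constructs shallow networks attaining them. Section 6 removes the restriction on output weights on product domains. Section 7 is a discussion.

## 2 Preliminaries

Until Sect. 6, the domain $X$ is a finite subset of the unit sphere of $\mathbb R^d$. For functions on $X$ we use the normalized inner product

$$\langle f,g\rangle:=\frac1{\operatorname{card}X}\sum_{x\in X}f(x)g(x)$$

and its norm $\|\cdot\|$. The Euclidean norm of a vector is $|\cdot|$.

Unit vectors $x,y$ are *$\delta$-apart* if $(x\cdot y)^2\le1-\delta^2$. The domain is *$(\delta,m)$-spread* if for each $x\in X$, at most $\operatorname{card}X/m$ points of $X$, including $x$, fail to be $\delta$-apart from $x$. If all distinct points are $\delta$-apart, one can take $m=\operatorname{card}X$.

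A *dictionary* is a finite set $G$ of functions on $X$ of norm at most $1$. A shallow network computes $\sum_iw_ig_i$ with $g_i\in G$. The *$G$-variation* $\|f\|_G$ is the least $\|w\|_1$ over such representations of $f$, and it is infinite if there is none. We study

$$e_G(f,B):=\min\Big\{\big\|f-\textstyle\sum_iw_ig_i\big\|^2\ \Big|\ g_i\in G,\ \|w\|_1\le B\Big\}.$$

For $f$ with values $\pm1$, the zero network gives $e_G(f,B)\le1$.

The dictionary of *signum perceptrons* $\operatorname{sgn}(v\cdot x+b)$, with $\operatorname{sgn}0:=1$, is denoted $G_P(X)$. By [6], it has at most $2(\operatorname{card}X)^d$ elements.

Let $W_1$ be an $n\times d$ matrix and let $W_2,\dots,W_L$ be $n\times n$ matrices, all with independent standard normal entries. The *random network of width $n$ and depth $L\ge2$* computes the first coordinate $f(x)$ of

$$\operatorname{sgn}\big(W_L\operatorname{sgn}(W_{L-1}\cdots\operatorname{sgn}(W_1x)\cdots)\big).$$

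Scalar functions act on vectors coordinatewise. Biases in the first layer can be included by appending a constant coordinate to the inputs.

All limits are taken as $n\to\infty$. The other parameters, including $L$ and $d$, may depend on $n$ in any way allowed by the hypotheses. The letter $C$ denotes absolute constants. The lower bounds use the following assumption.

**(A)** The domain $X$ is $(\delta,m)$-spread with $n^{-1/20}\le\delta\le1$. Neither $X$ nor $G$ depends on the weights. Both have at most $e^k$ elements, where $k$ is an integer and $2\le k\le n^{1/20}$.

For $0\le t\le1$, the Gaussian noise operator is

$$U_t\Psi(z):=\mathbb E\,\Psi(tz+\sqrt{1-t^2}\,\xi),$$

where $\xi$ is a standard normal vector. It multiplies the Hermite component of degree $i$ by $t^i$. We use three classical results.

- *Hypercontractivity* [15, Ch. 11]. For $p\ge2$ and $t\sqrt{p-1}\le1$, the Gaussian norms satisfy $\|U_t\Psi\|_{L_p}\le\|U_{t\sqrt{p-1}}\Psi\|_{L_2}$.
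- *Markov's polynomial inequality* [5]. A polynomial of degree at most $r$ satisfies $\max_{[0,1]}|P'|\le2r^2\max_{[0,1]}|P|$.
- *The Maurey–Jones–Barron theorem* [1]. If $\|g\|_G\le V$, then for each $s$ some network with at most $s$ units and $\|w\|_1\le V$ lies within $V/\sqrt s$ of $g$.

**Table of symbols**

| Symbol | Meaning |
|---|---|
| $n$, $L$ | Width and depth of the random network |
| $\delta$, $m$ | Separation and effective size of the domain |
| $k$ | Bound on $\ln\operatorname{card}X$ and $\ln\operatorname{card}G$ |
| $B$ | Budget of the shallow network |
| $e_G(f,B)$ | Least squared error within the budget |
| $\mathcal E_L(B)$ | The function (1) |
| $K_\ell$, $\kappa_\ell$ | Correlation after $\ell$ layers at width $n$ and at infinite width |

## 3 Correlations in random deep networks

Let $K_\ell(t)$ be the expected product of the outputs of a random network of depth $\ell$ at two inputs whose angle has cosine $t$. A random hyperplane through the origin separates these inputs with probability $\frac1\pi\arccos t$. Hence, with $K_0(t):=t$,

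$$K_{\ell+1}(t)=\mathbb E\,K_\ell(\hat t),\tag{2}$$

where $\hat t$ is the average of $n$ independent signs with mean $\kappa(t)$.

The map $\kappa$ is simplest in the coordinate $z=-\ln(1-t)$. Put

$$\zeta(z):=-\ln\big(1-\kappa(1-e^{-z})\big)$$

and let $\zeta_\ell$ be the $\ell$th iterate of $\zeta$. If $t=\cos2\omega$ with $0<\omega<\pi/2$, then

$$z=-\ln(2\sin^2\omega),\qquad \zeta(z)=-\ln\frac{4\omega}\pi,\qquad \zeta'(z)=\frac{\tan\omega}{2\omega}.$$

So $\zeta$ is increasing and concave, $\zeta(0)=0$, and $\zeta'\ge\frac12$. Moreover,

$$\zeta'\le\tfrac2\pi\ \text{ on }[0,\infty),\qquad \zeta'\le\tfrac56\ \text{ on }[-\ln\tfrac32,\infty),\qquad \zeta(z)\le\tfrac z2+\ln\tfrac\pi{\sqrt8}.\tag{3}$$

**Lemma 1** *Let $J\to\infty$, and let $\ell\ge1$ depend on $J$ arbitrarily.*

(i) $\frac8{\pi^2}J^{-2^{-\ell}}\le1-\kappa_\ell(1-1/J)\le J^{-2^{-\ell}}$.

(ii) *If $2^\ell/\ln J\to\infty$, then $\kappa_\ell(1-1/J)\to0$.*

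(iii) *If $\ln J'/\ln J\to1$, then $\kappa_\ell(1-1/J')-\kappa_\ell(1-1/J)\to0$.*

**Proof** We have $1-\kappa_\ell(1-1/J)=\exp(-\zeta_\ell(\ln J))$. For $z\ge0$, iteration gives

$$2^{-\ell}z\le\zeta_\ell(z)\le2^{-\ell}z+\ln(\pi^2/8),$$

which proves (i). Starting at $\ln J$, the value is at most $2$ after $\lceil\log_2\ln J\rceil$ steps. Each further step multiplies it by at most $2/\pi$. This proves (ii).

The function $\zeta_\ell$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. So $\zeta_\ell(z)\le\zeta_\ell(Az)\le A\zeta_\ell(z)$ for $A\ge1$. As $e^{-y}-e^{-Ay}\le A-1$ for $y\ge0$, (iii) follows. □

The next lemma shows that finite width has a negligible effect at all depths. The Markov chain in its proof was also studied in [12].

**Lemma 2** *$K_\ell(t)-\kappa_\ell(t)\to0$ uniformly in $\ell\ge1$ and $0\le t\le1-1/n$.*

**Proof** Let $z_0,z_1,\dots$ be the successive cosines in (2), written in the coordinate $z$. Then $z_0\in[0,\ln n]$. Given $z_i$, the variable $\frac n2e^{-z_{i+1}}$ is binomial with mean $\frac n2e^{-\zeta(z_i)}$.

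If $z_i\in I:=[-\ln\frac32,\,1+\ln n]$, this mean is at least $\sqrt n/C$ by (3). Chebyshev's inequality then gives

$$|z_{i+1}-\zeta(z_i)|\le2n^{-1/8},$$

except with probability $Cn^{-1/4}$. As long as these bounds hold, (3) gives $|z_i-\zeta_i(z_0)|\le12n^{-1/8}$, and so $z_i$ stays in $I$. A union bound proves the claim for $\ell\le\ell^*:=\lceil\ln n\rceil$.

For $s,t\ge0$ we have $\mathbb P(\hat t=s)\ge\mathbb P(\hat t=-s)$. So the linear operator in (2) preserves the cone of odd functions which are nonnegative on $[0,1]$. This cone contains $K_0$ and $K_0-K_1$. Hence $0\le K_{\ell+1}\le K_\ell$ on $[0,1]$, and the same is true of $\kappa_\ell$. Since

$$\kappa_{\ell^*}(t)\le\zeta_{\ell^*}(\ln n)\le(2/\pi)^{\ell^*}\ln n\to0,$$

both $K_\ell(t)$ and $\kappa_\ell(t)$ tend to zero uniformly for $\ell\ge\ell^*$. □

## 4 Probabilistic lower bounds on variation

We look for a test function $\psi$ which is close to $f$ and nearly orthogonal to the dictionary. Since $\|f\|=1$, expanding $\|f-g-\psi\|^2\ge0$ gives, for every $g$,

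$$\|f-g\|^2\ge1-\|f-\psi\|^2-2\langle g,\psi\rangle.\tag{4}$$

Write

$$f(x)=H(W_2h(x)),\qquad h(x):=n^{-1/2}\operatorname{sgn}(W_1x).$$

The function $H:\mathbb R^n\to\{-1,1\}$ is determined by $W_3,\dots,W_L$. For standard normal vectors $Z,Z'$ with coordinatewise correlation $t$,

$$\mathbb E\,H(Z)H(Z')=K_{L-1}(t).\tag{5}$$

By the Hermite expansion, $K_{L-1}$ is therefore nondecreasing on $[0,1]$.

Let $n^{-1/20}\le\delta\le1$ and put $\lambda:=\delta^{-1}\sqrt{2\ln n}$. For a unit vector $x$, define

$$s_1(x):=n^{-1/2}\sin(\lambda W_1x),\qquad s_2(x):=n^{-1/2}\sin(2\lambda W_1x).$$

Decompose $h(x)$ orthogonally as

$$h(x)=a(x)+b(x)u(x),\qquad u(x):=\frac{s_1(x)}{|s_1(x)|},\qquad b(x):=h(x)\cdot u(x).$$

Call $W_1$ *regular on a set $Y$* if all inner products among the vectors $h(x),s_1(x),s_2(x)$, $x\in Y$, lie within $n^{-1/3}$ of their expectations. Each is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality,

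$$\mathbb P(W_1\text{ is not regular on }Y)\le18(\operatorname{card}Y)^2\exp(-n^{1/3}/2).\tag{6}$$

The next lemma says that the directions $u(x)$ are almost orthogonal to each other and to the whole span of the vectors $a(x)$.

**Lemma 3** *Let $n$ be large, let $Y$ consist of at most $2n^{1/20}$ pairwise $\delta$-apart unit vectors, and let $W_1$ be regular on $Y$. Then $b(x)^2\ge\lambda^{-2}$ for $x\in Y$, and for all $c,c'\in\mathbb R^Y$,*

$$\Big|\sum_{x\in Y}c_xu(x)+\sum_{x\in Y}c'_xa(x)\Big|^2\ge(1-n^{-1/4})\,|c|^2.\tag{7}$$

**Proof** Let $v$ be a row of $W_1$. For distinct $x,y\in Y$, the conditional variance of $v\cdot x$ given $v\cdot y$ is at least $\delta^2$. Hence, for $j=1,2$,

$$\big|\mathbb E[\sin(j\lambda\,v\cdot x)\mid v\cdot y]\big|\le e^{-\lambda^2\delta^2/2}=1/n.$$

For a standard normal variable $\gamma$,

$$\mathbb E\sin^2\lambda\gamma=\tfrac12+O(1/n),\qquad \mathbb E\sin\lambda\gamma\,\sin2\lambda\gamma=O(1/n),$$

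$$\mathbb E\operatorname{sgn}\gamma\,\sin\lambda\gamma=\sqrt{\tfrac2\pi}\;e^{-\lambda^2/2}\int_0^\lambda e^{s^2/2}\,ds=\frac{\sqrt{2/\pi}+o(1)}\lambda.$$

The last formula also applies with $2\lambda$ in place of $\lambda$. Since $n^{-1/3}=o(1/\lambda)$, regularity gives

$$b(x)=\frac{2/\sqrt\pi+o(1)}\lambda\ge\frac1\lambda,\qquad s_2(x)\cdot a(x)\ge\frac1{3\lambda}.$$

For $x\ne y$, regularity also shows that $u(x)\cdot u(y)$, $u(x)\cdot a(y)$, $s_2(x)\cdot a(y)$ and $s_2(x)\cdot s_2(y)$ have absolute value at most $Cn^{-1/3}$. So the four matrices of these products, with zeros on the diagonal, have operator norm at most some $\eta=O(n^{-17/60})$. Note that $\eta\lambda=O(n^{-14/60}\sqrt{\ln n})$.

The vector $\sum c'_xs_2(x)$ has length at most $\sqrt{1+\eta}\,|c'|$. Its inner product with $\sum c'_xa(x)$ is at least $(\frac1{3\lambda}-\eta)|c'|^2$. Therefore $|\sum c'_xa(x)|\ge|c'|/(4\lambda)$. As $u(x)\cdot a(x)=0$, the left side of (7) is at least

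$$(1-\eta)|c|^2-2\eta|c||c'|+\frac{|c'|^2}{16\lambda^2}\ge(1-\eta-16\eta^2\lambda^2)|c|^2.$$

For large $n$, we have $\eta+16\eta^2\lambda^2\le n^{-1/4}$. □

We now add noise in the direction $u(x)$ only. Put $A_x:=W_2a(x)$ and $Z_x:=W_2u(x)$. Given $W_1$, these two vectors are independent and $Z_x$ is standard normal. For $0\le t\le1$, define

$$f_t(x):=\mathbb E_\xi\,H\Big(A_x+b(x)\big(tZ_x+\sqrt{1-t^2}\,\xi\big)\Big).$$

Then $f_1=f$ and $|f_t|\le1$.

A *filter of order $r$* is a signed measure $\nu$ on $[0,1]$ whose moments $q_i:=\int t^i\,d\nu(t)$ vanish for $0\le i<r$. Given a filter, let $M$ be its total variation and set

$$\psi:=\int f_t\,d\nu(t),\qquad \beta:=n^{-r/11}.$$

Then $\psi(x)=\Psi_x(A_x,Z_x)$, where $|\Psi_x|\le M$ and, for each $A$, the function $\Psi_x(A,\cdot)$ has no Hermite component of degree below $r$.

**Lemma 4** *Fix $H$, and fix $Y$ and $W_1$ as in Lemma 3. Let $x_1,\dots,x_p\in Y$, where $2\le p\le2n^{1/20}$. If exactly $s$ points occur only once in this list, then*

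$$\big|\mathbb E_{W_2}\,\psi(x_1)\cdots\psi(x_p)\big|\le M^p\beta^s.$$

**Proof** Let $\tau:=n^{-1/8}$. In each of the $n$ independent coordinates, the covariance matrix of $(Z_x,A_x)_{x\in Y}$ is the Gram matrix of the vectors $u(x),a(x)$. By (7), it remains positive semidefinite when $1-\tau^2$ is subtracted from the variance of each $Z_x$. So we may realize the joint distribution with

$$Z_x=\tau\tilde Z_x+\sqrt{1-\tau^2}\,\xi_x,$$

where the $\xi_x$ are independent standard normal vectors, independent of the Gaussian family $(\tilde Z_x,A_x)_{x\in Y}$. Each $\tilde Z_x$ is standard normal. It is uncorrelated with $A_x$, and hence independent of it.

Integrate over the $\xi_x$ first. A point of multiplicity $i\ge2$ contributes a factor of absolute value at most $M^i$. A point of multiplicity one contributes $\big(U_\tau\Psi_x(A_x,\cdot)\big)(\tilde Z_x)$. By hypercontractivity, applied for each value of $A_x$, the $L_p$-norm of this factor is at most

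$$(\tau\sqrt p)^rM\le(\sqrt2\,n^{-1/10})^rM\le\beta M.$$

Hölder's inequality for these $s\le p$ factors completes the proof. □

**Proposition 1** *Assume* (A). *Let $n$ be large, and fix $H$ and a matrix $W_1$ regular on $X$. Then, for every filter,*

$$\Big(\mathbb E_{W_2}\max_{g\in G}\langle g,\psi\rangle^{2k}\Big)^{1/(2k)}\le7M\Big(\beta+\sqrt{k/m}\Big).$$

**Proof** Let $p:=2k$, let $X'\subseteq X$ consist of pairwise $\delta$-apart points, and let $0\ne c\in\mathbb R^{X'}$. Expand the $p$th power of $\sum c_x\psi(x)$ and apply Lemma 4 to the points of each term. The expectation is at most $M^pp!$ times the coefficient of $z^p$ in

$$\prod_{x\in X'}\big(e^{|c_x|z}-|c_x|z+\beta|c_x|z\big).$$

This series has nonnegative coefficients. Since $e^y-y\le e^{y^2}$, its value at $z>0$ is at most $\exp(\beta z\|c\|_1+z^2|c|^2)$. Take $z:=p/Q$ with $Q:=\beta\|c\|_1+\sqrt p\,|c|$. The exponent is then at most $p$, so the coefficient is at most $(eQ/p)^p$. We obtain the Khintchine-type inequality

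$$\Big\|\sum_{x\in X'}c_x\psi(x)\Big\|_{L_p}\le eM\big(\beta\|c\|_1+\sqrt p\,|c|\big).\tag{8}$$

Let $N:=\operatorname{card}X$. Join two distinct points of $X$ when they are not $\delta$-apart. The degrees are at most $N/m-1$, so greedy coloring splits $X$ into at most $N/m$ classes to which (8) applies.

For $g\in G$ put $c_x:=g(x)/N$. Then $\|c\|_1\le1$ and $|c|\le N^{-1/2}$. Summing (8) over the classes and using the Cauchy–Schwarz inequality, we get

$$\|\langle g,\psi\rangle\|_{L_p}\le eM\big(\beta+\sqrt{2k/m}\big).$$

Passing to the maximum over $G$ costs a factor $(\operatorname{card}G)^{1/p}\le\sqrt e$. Finally, $e^{3/2}\sqrt2<7$. □

It remains to choose the filter. The first choice below determines the error exactly. The second gives the largest range of $B$.

**Lemma 5** *Let $n^{-1/20}\le\delta\le1$. The following estimates are uniform over unit vectors $x$.*

(a) *Suppose that $\ln B\le n^{1/20}$ and $\ln(\delta^{-1}\ln n)=o(\ln\ln B)$. Then some filter has $M\le B^{o(1)}$, $\beta\le B^{-3}$ and*

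$$\mathbb E(f(x)-\psi(x))^2\le1-\mathcal E_L(B)+o(1).$$

(b) *Suppose that $2\le k\le n^{1/20}$ is an integer and $2^L/\ln(k\delta^{-1}\ln n)\to\infty$. Then some filter has $M\le3$, $\beta\le e^{-k}$ and $\mathbb E(f(x)-\psi(x))^2\to0$.*

**Proof** Fix $W_1$. Let $\pi_i$ be the squared norm of the Hermite component of degree $i$ of $z\mapsto H(A_x+b(x)z)$, averaged over $A_x$ and $H$. Then $\sum\pi_i=1$. By orthogonality and (5),

$$\mathbb E\big[(f(x)-\psi(x))^2\mid W_1\big]=\sum_i\pi_i(1-q_i)^2,\qquad \sum_i\pi_it^i=K_{L-1}\big(1-b(x)^2(1-t)\big).\tag{9}$$

By (6) and Lemma 3, $b(x)^2\ge\lambda^{-2}$ with probability $1-o(1)$.

(a) Let $r:=\lceil33\ln B/\ln n\rceil$. Then $r\to\infty$ and $\beta\le B^{-3}$. Put

$$q_i:=\prod_{j=0}^{r-1}\big(1-e^{(j-i)/r}\big).$$

Expanding the product shows that these are the moments of a signed measure on the points $e^{-l/r}$, $0\le l\le r$. Its total variation is at most $(1+e)^r=B^{o(1)}$. We have $q_i=0$ for $i<r$ and $0\le q_i\le1$ for all $i$. For $i\ge2r\ln r$,

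$$1-q_i\le re^{1-i/r}\le e/r.$$

Take $t:=1-1/(r\ln^2r)$, so that $t^{-2r\ln r}\to1$, and put $J:=\lambda^2r\ln^2r$. When $b(x)^2\ge\lambda^{-2}$, the first sum in (9) is at most

$$\sum_{i<2r\ln r}\pi_i+o(1)\le K_{L-1}(1-1/J)+o(1).$$

In all cases it is at most $1$. The hypotheses give $J\le n$ for large $n$, and $\ln J/\ln\ln B\to1$. By Lemma 2 and Lemma 1(iii), $K_{L-1}(1-1/J)=1-\mathcal E_L(B)+o(1)$.

(b) Let $r:=11k$, so that $\beta=n^{-k}\le e^{-k}$, and let $I:=[0,1-1/(4r^2)]$. By Markov's polynomial inequality, every $P$ of degree below $r$ satisfies

$$\max_{[0,1]}|P|\le\max_I|P|+\tfrac12\max_{[0,1]}|P|.$$

Hence $|P(1)|\le2\max_I|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu'$ on $I$, of total variation at most $2$, with $\int P\,d\nu'=P(1)$ for all such $P$.

Let $\nu$ be the unit mass at $1$ minus $\nu'$. It is a filter of order $r$ with $M\le3$, and $|1-q_i|\le2(1-1/(4r^2))^i$. By (9),

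$$\mathbb E(f(x)-\psi(x))^2\le4K_{L-1}(1-1/J)+o(1),\qquad J:=4r^2\lambda^2.\tag{10}$$

Here $J=968k^2\delta^{-2}\ln n=O(n^{1/5}\ln n)$. Lemma 2 and Lemma 1(ii) show that the right side tends to zero. □

**Theorem 1** *Assume* (A) *and fix $0<\varepsilon<1/2$. Let $B\le(m/k)^{1/2-\varepsilon}$ and $\ln(\delta^{-1}\ln n)=o(\ln\ln B)$. Then the random network of any depth $L\ge2$ satisfies*

$$\mathbb E\,e_G(f,B)\ge\mathcal E_L(B)-o(1).$$

**Proof** As $m\le e^k$, we have $\ln B\le n^{1/20}$, so the filter of Lemma 5(a) is available. By (6), $W_1$ is regular on $X$ with probability $1-o(1)$. Use (4) and Proposition 1 on this event, and $e_G\ge0$ outside it. This gives

$$\mathbb E\,e_G(f,B)\ge1-o(1)-\mathbb E\|f-\psi\|^2-14BM\big(\beta+\sqrt{k/m}\big).$$

The last term tends to zero, because $BM\le B^{1+o(1)}$, $\beta\le B^{-3}$ and $\sqrt{k/m}\le B^{-1/(1-2\varepsilon)}$. Lemma 5(a) bounds $\mathbb E\|f-\psi\|^2$. □

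**Theorem 2** *Assume* (A), *$k\to\infty$ and $2^L/\ln(k\delta^{-1}\ln n)\to\infty$. Then, with probability tending to one, all shallow networks with units from $G$ simultaneously satisfy*

$$\Big\|f-\sum_iw_ig_i\Big\|^2\ge1-o(1)-168\,\|w\|_1\sqrt{k/m}.\tag{11}$$

*In particular, $\|f\|_G\ge\frac1{170}\sqrt{m/k}$ with probability tending to one.*

**Proof** Use the filter of Lemma 5(b). With probability $1-o(1)$, the matrix $W_1$ is regular on $X$ and $\|f-\psi\|^2=o(1)$. We have $M\le3$ and $\beta\le1/m\le\sqrt{k/m}$. By Proposition 1, given a regular $W_1$,

$$\max_{g\in G}|\langle g,\psi\rangle|\le84\sqrt{k/m}$$

except with probability $2^{-2k}$. Now apply (4). □

When all points are $\delta$-apart, this is the order of the bound of [13, Theorem 4] for uniformly random functions. For dictionaries of size $e^{p(\ln m)}$ with $p$ a polynomial, and polylogarithmic $1/\delta$, the deep network needs only polylogarithmically many units.

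For example, append a coordinate $1$ to the points of $\{-1,1\}^d$ and normalize. Distinct points are then $d^{-1/2}$-apart, and $k=d^2$ is admissible for $G_P$. If $n=d^{40}$ and $L-\log_2\ln d\to\infty$, then almost every network has variation at least $2^{d/2}/(170d)$ with respect to perceptrons.

If the upper layers may be designed, two hidden layers already suffice on every spread domain.

**Corollary 1** *Assume* (A) *and $k\to\infty$. Then* (11) *holds for some $f:X\to\{-1,1\}$ computed by a network with two hidden layers of at most $n$ signum perceptrons each and with output weights $\pm1$.*

**Proof** The proof of Theorem 2 applies to any $\pm1$-valued $H$, independent of $W_1$ and $W_2$, for which the left side of (5) tends to zero at $t=1-1/J$, with $J$ as in (10).

Take $H(z):=\operatorname{sgn}\sin(\sqrt n\,z_1)$ for $|z_1|\le n^{1/4}$, and $H(z):=1$ otherwise. Given $Z_1$, the variable $Z_1'$ is normal with standard deviation at least $J^{-1/2}$. The wave has mean zero, and its period $2\pi/\sqrt n$ is $o(J^{-1/2})$. So its conditional mean tends to zero uniformly. The truncation changes the correlation by $o(1)$.

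Off finitely many values of $z_1$, the function $H$ equals $1$ plus $O(n^{3/4})$ terms $\pm\operatorname{sgn}(z_1-t_i)$. These terms and the constant form the second hidden layer. □

## 5 Construction of optimal shallow approximations

In this section, we show that perceptrons attain the bound of Theorem 1 on every domain. The passage from cosines to perceptrons follows Barron [1].

**Theorem 3** *Let $X$ be any finite set of unit vectors. Let $\ln B\le n^{1/20}$ and $\ln\ln n=o(\ln\ln B)$. For any depth $L\ge2$, there is a shallow network $g$, depending on the weights of $f$, which has at most $B$ signum perceptrons, has $\|w\|_1\le B$, and satisfies*

$$\mathbb E\|f-g\|^2\le\mathcal E_L(B)+o(1).$$

**Proof** Let $v_1,\dots,v_n$ be the rows of $W_1$, and write $f(x)=F(\operatorname{sgn}(W_1x))$. The function $F:\{-1,1\}^n\to\{-1,1\}$ is independent of $W_1$. Let $\hat F(S)$ be its Walsh coefficients, so that $\sum_S\hat F(S)^2=1$. Put

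$$j:=\Big\lfloor\frac{\ln B}{24\ln n}\Big\rfloor.$$

Then $j\to\infty$ and $\ln j/\ln\ln B\to1$. We make three successive approximations.

First, truncate the Walsh expansion:

$$g_0(x):=\sum_{|S|\le j}\hat F(S)\prod_{i\in S}\operatorname{sgn}(v_i\cdot x).$$

For each $x$, the vector $\operatorname{sgn}(W_1x)$ is uniform on the cube. Hence $\mathbb E\|f-g_0\|^2=\mathbb E\sum_{|S|>j}\hat F(S)^2$.

Let $J:=j/\ln j$ and $t:=1-1/J$, so that $t^j\le1/j$. The sum $\sum_S\hat F(S)^2t^{|S|}$ is the correlation of the values of $F$ at two $t$-correlated strings. By (2), its expectation is $K_L(\kappa^{-1}(t))$. Moreover,

$$\kappa^{-1}(t)=\cos\frac\pi{2J}\le1-J^{-2}\le1-\frac1n.$$

So Lemma 2 and Lemma 1(iii) give

$$\mathbb E\|f-g_0\|^2\le\frac{1-K_L(\kappa^{-1}(t))}{1-1/j}=\mathcal E_L(B)+o(1).$$

Second, replace the signum by a trigonometric polynomial. Let $R:=j^2$, and let

$$P(s)=\sum_{|l|\le R^3}c_le^{\mathrm ils/R}$$

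be the Fejér mean of order $R^3$ of $\operatorname{sgn}\sin(s/R)$. It is odd, $|P|\le1$, and $|c_l|\le1$. The Fejér kernel of order $R^3$ has mass at most $C/R$ outside $[-R^{-2},R^{-2}]$. Thus $|P(s)-\operatorname{sgn}s|\le C/R$ for $1/R\le|s|\le R$. It follows that $\mathbb E|P(\gamma)-\operatorname{sgn}\gamma|\le C/R$ for a standard normal $\gamma$.

Define $g_1$ like $g_0$, with $P$ in place of $\operatorname{sgn}$. Both functions are odd, so for fixed $F$ and $x$ the terms of $g_1(x)-g_0(x)$ belonging to different sets $S$ are uncorrelated. The squared difference of the two products is at most $2\sum_{i\in S}|P(v_i\cdot x)-\operatorname{sgn}(v_i\cdot x)|$. Therefore

$$\mathbb E\|g_1-g_0\|^2\le Cj/R\to0.$$

Third, pass to perceptrons. Expand the products in $g_1$ and take real parts. This gives at most $((n+1)(2R^3+1))^j\le T:=n^{2j}$ terms $\alpha\cos(y\cdot x+\varphi)$, where $|\alpha|\le1$ and $y=\sum_{i\in S}l_iv_i/R$. For each $x$, the variable $y\cdot x$ is centered with variance at most $jR^4\le n$.

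Let $g_2$ be obtained by clipping each $y\cdot x$ to $[-T^2,T^2]$. By Chebyshev's inequality and the triangle inequality,

$$\big(\mathbb E\|g_2-g_1\|^2\big)^{1/2}\le T\cdot2\sqrt n/T^2\to0.$$

A clipped cosine equals

$$\cos(\varphi-T^2)-\int_{-T^2}^{T^2}\sin(s+\varphi)\,\frac{1+\operatorname{sgn}(y\cdot x-s)}2\,ds.$$

Constants are multiples of perceptrons, so its $G_P(X)$-variation is at most $1+2T^2$. Hence $\|g_2\|_{G_P(X)}\le3T^3\le3B^{1/4}$.

The Maurey–Jones–Barron theorem now gives a network $g$ with at most $B$ units, $\|w\|_1\le3B^{1/4}$ and $\|g-g_2\|=o(1)$. The triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ completes the proof. □

Theorems 1 and 3 together determine the error.

**Corollary 2** *Under the hypotheses of Theorem 1, let $G\supseteq G_P(X)$. Then*

$$\mathbb E\,e_G(f,B)=1-\kappa_{L-1}\Big(1-\frac1{\ln B}\Big)+o(1).$$

*In particular, $e_G(f,B)\to0$ in probability if and only if $L-\log_2\ln\ln B\to-\infty$. Likewise, $e_G(f,B)\to1$ in probability if and only if $L-\log_2\ln\ln B\to+\infty$.*

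The last two statements follow from Lemma 1(i), Lemma 1(ii) and $0\le e_G\le1$.

For example, let $X=d^{-1/2}\{-1,1\}^d$, $G=G_P(X)$ and $n=d^{40}$. A point which is not $\delta$-apart from $x$ lies within Hamming distance $\delta^2d/2$ of $x$ or $-x$. So for each $\varepsilon>0$, there is a fixed $\delta>0$ for which the cube is $(\delta,2^{(1-\varepsilon)d})$-spread when $d$ is large. Corollary 2 therefore applies to $B=2^{\gamma d}$ for every fixed $0<\gamma<1/2$, and the transition occurs at depth $\log_2\ln d$.

The exponent $1/2$ cannot be improved. A function with values $\pm1$ has Walsh coefficients of $l_1$-norm at most $2^{d/2}$, and each parity has variation at most $d+1$. So the error is zero at $B=(d+1)2^{d/2}$.

## 6 Lower bounds on numbers of units

A large $l_1$-norm means either many units or large output weights. On product domains, the second possibility can be excluded for many types of units. In this section, norms are taken in $L_2(\mu)$, where $\mu$ is the uniform measure on $\{-1,1\}^d$ or the standard Gaussian measure on $\mathbb R^d$.

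Let $\mathcal N_B$ consist of all linear combinations, with arbitrary real coefficients, of at most $B$ units of the following types:

- For the cube, Gaussian kernel units $e^{-\alpha|x-y|^2}$ with arbitrary centers and widths, and units $\sigma(v\cdot x)$ with arbitrary $\sigma$ and with $v\in\mathbb Z^d$, $\|v\|_1\le B$.
- For the Gaussian measure, all square-integrable units $\sigma(v\cdot x)$ with $v\in\mathbb R^d$.

The function $\sigma$ may differ from unit to unit, so biases are included.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. If $\ln B\le c\min\{d,n^{1/20}\}$ and $\ln\ln n=o(\ln\ln B)$, then for both measures and any depth $L\ge2$,*

$$\mathbb E\inf_{g\in\mathcal N_B}\|f-g\|^2\ge\mathcal E_L(B)-o(1).$$

**Proof** Split $x=(x',x'')$ into blocks of lengths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Regard a function of $x$ as the kernel of an operator between the $L_2$-spaces of the two blocks. We first prove the bound for all $g$ of rank at most $3B^2$.

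Take $\delta=1/2$ and the filter of Lemma 5(a), and evaluate $\psi$ at $x/|x|$. The network $f$ is unchanged by this normalization. The fourth power of the operator norm is at most the sum of the fourth powers of the singular values. Thus

$$\|\psi\|_{\rm op}^4\le\iint\psi(x',x'')\,\psi(x',y'')\,\psi(y',x'')\,\psi(y',y'')\,d\mu(x)\,d\mu(y).$$

By Bernstein's inequality, outside a set of measure $Ce^{-d/C}$, the cosines between these four points lie within $1/4$ of $0$ or $1/2$. The points are then pairwise $\frac12$-apart. For small enough $c$, Lemma 4 and (6) give

$$\mathbb E\|\psi\|_{\rm op}^4\le M^4\big(\beta^4+Ce^{-d/C}+Ce^{-n^{1/3}/2}\big)\le B^{-12+o(1)}.$$

We may assume that $\|g\|\le2$, since otherwise the zero function is a better approximation. The singular values of $g$ then sum to at most $2\sqrt3\,B$. So $|\langle g,\psi\rangle|\le4B\|\psi\|_{\rm op}$. The claim for such $g$ follows from (4) and Lemma 5(a).

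On the cube, a Gaussian kernel unit has rank one. A unit $\sigma(v\cdot x)$ has rank at most $2B+1$, as $v'\cdot x'$ takes at most that many values. This settles the cube.

For the Gaussian measure, let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D:=n^3$. By rotation invariance, $\Pi$ maps $\sigma(v\cdot x)$ to a polynomial of degree at most $D$ in $v'\cdot x'+v''\cdot x''$. This has rank at most $D+1$, and $D+1\le B$ for large $n$. So $\Pi g$ has rank at most $B^2$ for every $g\in\mathcal N_B$.

Two Gaussian inputs with correlation $1-1/D$ are separated by one of the $n$ first-layer hyperplanes with probability at most $Cn/\sqrt D$. Since $(1-1/D)^D\le1/e$, the Hermite expansion gives $\|f-\Pi f\|^2\le Cn^{-1/2}$. Consequently,

$$\|f-g\|\ge\|\Pi f-\Pi g\|\ge\|f-\Pi g\|-Cn^{-1/4},$$

and the bound for low rank applies to $\Pi g$. □

For example, let $n=d^{20}$ and $L-\log_2\ln d\to\infty$. Under the Gaussian measure, with probability tending to one, no shallow network with $e^{cd}$ units improves on the zero function by more than $o(1)$, whatever its weights and square-integrable activations.

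## 7 Discussion

The probabilistic lower bounds of [13] do not need the uniform distribution on all functions. They hold for the functions computed by small randomly initialized networks. These act as pseudo-noise: they are easy to generate and evaluate, yet they obey the same lower bound on variation as truly random functions. This proves the conjecture of Bengio and LeCun for sufficiently deep perceptron networks. Here "most" refers to Gaussian weights, and compactness is measured by the $l_1$-norm or, in Sect. 6, by the number of units.

Corollary 2 also shows that a better choice of units cannot help. No dictionary satisfying (A) outperforms perceptrons by more than $o(1)$, even if its elements are themselves deep networks. Perceptron networks of any depth with at most $s$ parameters compute $\exp(O(s\ln(sd\operatorname{card}X)))$ functions on $X$ [2]. So they form an admissible dictionary whenever this exponent is at most $n^{1/20}$. On the other hand, below the critical depth a typical network is approximated well within the budget $B$.

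Several questions remain open. The exponent $1/20$ has not been optimized. Inside the critical window we determined the mean error, but not its concentration. Other activation functions in the deep network, and weights obtained by training, are not covered. Finally, for perceptrons with arbitrary real weights on a finite domain, our bounds concern the $l_1$-norm. Whether the same law holds there for the number of units alone is not proved here.
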